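# The Cost of a Single Time Step in Sensitivity-Based Interval Reachability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many simulations are needed to obtain guaranteed interval bounds for a time-varying nonlinear system that is otherwise known only through global norm bounds on its first-order and second-order Jacobians. Let these bounds be $1$ and $K$, and let the initial set be the unit cube of $\mathbb R^n$. Each simulation reports the state and its sensitivity at $m\le T$ equally spaced times up to the horizon $T$. For $n\ge3$ and systems with bounded transition matrices, enclosing the sensitivity within a small $\varepsilon$ takes order $(Km/\varepsilon)^n e^{(3n/2-1)T/m}$ simulations. The lower bound allows adaptive sampling and already holds on $\dot x=0$. The upper bound uses an explicit sampling set. For the reachable set itself, with $m=1$, $n\ge2$ and systems of growth rate $\lambda\in[0,1)$, the optimal order is $(Ke^{(3+\lambda)T/2}/\varepsilon)^{(n-1)/2}$.

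## 1. Introduction

Interval reachability analysis looks for a box containing every state that a system can reach at a given time. Existing methods treat the time range in two ways. Some divide it into short steps, as with Taylor models (Chen et al., 2012) or discrepancy functions computed along a simulation (Fan and Mitra, 2015). Others work directly with the map from initial to final states and its derivative, the sensitivity matrix (Meyer et al., 2018).

The method of Meyer and Arcak (2019) belongs to the second group. It derives bounds on the second-order sensitivity from bounds on two Jacobian matrices, and uses them to dilate the first-order sensitivities sampled at the final time. Its authors count the use of a single time step among its advantages, and they ask for sampling rules more efficient than a uniform grid.

In this paper, we find the limit of such improvements for methods that use only simulations and global norm bounds on the two Jacobians. A method must be correct for every system satisfying these bounds, but we measure its cost on well-behaved systems. Take a cube of initial states, scale time so that the first Jacobian bound is $1$, and fix a small accuracy.

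- For $n\ge3$ and bounded transition matrices, the optimal number of final-time samples for enclosing the sensitivity grows as $e^{(3n/2-1)T}$. Uniform grids need at least order $e^{3nT/2}$.
- Recording each simulation at $m\le T$ equally spaced times changes the optimal order to $m^ne^{(3n/2-1)T/m}$. This is polynomial in $T$ exactly when the steps have length $O(\log T)$.
- For $n\ge2$ and growth rate $\lambda\in[0,1)$, the optimal number of final-time samples for enclosing the reachable set grows as $e^{(n-1)(3+\lambda)T/4}$.

The closest lower bounds are those of Liu et al. (2026a,b), for estimating a reachable set from independent random endpoints when the initial set is unknown. Their exponential factor comes from the actual expansion of the system, and they leave adaptive sampling aside. Here the initial set is known, sampling may be adaptive, and the cost is exponential even for a system at rest. It is the cost of excluding an expansion that could be undone between two observations.

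Several ingredients come from earlier work. Hiding a bump between samples is classical (Nemirovsky and Yudin, 1983), and Dietrich et al. (2025) apply the resulting bounds to reachability. Schötz and Siebel (2024) use motions that are invisible at equally spaced times to limit the estimation of a vector field. Requiring validity on a large class and accuracy on a smaller one follows Low (1997). Boundary sampling with a quadratic error is studied by Lew et al. (2023). The contribution here is the sharp dependence on the horizon and the time step, together with the sampling set that attains it.

Section 2 fixes the notations, and Section 3 states the problem and the two theorems. Section 4 gives the estimates on the sensitivity, and Section 5 proves the lower bounds. Section 6 gives the matching algorithms and compares them with Meyer and Arcak (2019).

## 2. Preliminaries

We write $\|\cdot\|$ for the infinity norm of a vector and for the largest absolute row sum of a matrix. The standard basis of $\mathbb R^n$ is $\mathbf e_1,\dots,\mathbf e_n$, and $\otimes$ is the Kronecker product.

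The *interval hull* of a compact set $Z$ of vectors or matrices is the smallest interval containing it. To *dilate* an interval by $\varepsilon$ is to move each of its bounds outwards by $\varepsilon$. An interval has *excess at most $\varepsilon$* over $Z$ if it lies in the interval hull of $Z$ dilated by $\varepsilon$.

The operator $D$ differentiates with respect to the state. As in Meyer and Arcak (2019), it replaces each entry of a matrix by the row of its partial derivatives.

## 3. Problem formulation

Let $n\ge2$, $T\ge1$, $K>0$ and $X_0=[0,1]^n$. The system is
$$\dot x=f(t,x),\qquad t\in[0,T],\quad x\in\mathbb R^n,$$
with Jacobians $J^x=Df$ and $J^{xx}=DJ^x$.

**Assumption 1.** The functions $f$, $J^x$ and $J^{xx}$ are continuous, apart from jumps at finitely many times. They satisfy $\|J^x\|\le1$ and $\|J^{xx}\|\le K$ everywhere.

Such a system is called *admissible*. A general bound $\|J^x\|\le L$ reduces to this case by rescaling time, which replaces $(T,K)$ by $(LT,K/L)$.

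Let $\Phi(t;x)$ be the trajectory starting from $x$ at time $0$. The map $\Phi(t;\cdot)$ is a $C^2$ diffeomorphism of $\mathbb R^n$. The sensitivity and the transition matrices are
$$S^x(t;x)=D\Phi(t;x),\qquad U(b,a;x)=S^x(b;x)S^x(a;x)^{-1}.$$
For $\lambda\in[0,1)$ and $\beta\ge1$, let $\mathcal F(\lambda,\beta)$ be the set of admissible systems with
$$\|U(b,a;x)\|\le\beta e^{\lambda(b-a)}\qquad\text{for }0\le a\le b\le T,\ x\in X_0 .$$

**Definition 2.** Let $t_k=kT/m$. An *$m$-step method* chooses samples $y\in\mathbb R^n$, each possibly depending on earlier answers. For each sample it receives $\Phi(t_k;y)$ and $S^x(t_k;y)$ for $k=1,\dots,m$. It has no other access to $f$, and it finally returns an interval. Its *target* is either $S^x(T;X_0)$ or the reachable set $\Phi(T;X_0)$. It is *sound* if the interval contains the target for every admissible system.

The method may know all the parameters $n,T,K,\lambda,\beta,\varepsilon$.

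**Problem 3.** Find the least $N$ such that some sound method uses at most $N$ samples and has excess at most $\varepsilon$ on every system in $\mathcal F(\lambda,\beta)$.

Write $N_S$ for this number when the target is the sensitivity and $\lambda=0$. Write $N_R$ for it when the target is the reachable set and $m=1$. Below, $c$ and $C$ are positive constants depending only on $n$. The threshold $\varepsilon_0>0$ depends only on $n,K,\lambda$, and in particular not on $T$ or $m$.

**Theorem 4.** *Let $n\ge3$, $1\le m\le T$ and $0<\varepsilon\le\varepsilon_0$. Then*
$$c\Big(\frac{Km}{\varepsilon}\Big)^{n}e^{(3n/2-1)T/m}\ \le\ N_S\ \le\ C\beta^{6n}\Big(\frac{Km}{\varepsilon}\Big)^{n}e^{(3n/2-1)T/m}.$$
*For $n=2$, the same holds with an additional factor $T/m$ in the upper bound.*

**Theorem 5.** *Let $n\ge2$, $\lambda\in[0,1)$ and $0<\varepsilon\le\varepsilon_0$. Then*
$$c\Big(\frac{Ke^{(3+\lambda)T/2}}{\varepsilon}\Big)^{\frac{n-1}2}\ \le\ N_R\ \le\ C\Big(\frac{\sqrt\beta\,Ke^{(3+\lambda)T/2}}{\varepsilon}\Big)^{\frac{n-1}2}.$$

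The lower bounds are Proposition 8. The upper bounds follow from Propositions 13 and 14.

## 4. Sensitivity estimates

We omit the initial state from $U$ when the trajectory is clear. Gronwall's inequality gives, in both directions of time,
$$\|U(b,a)\|\le e^{|b-a|}.\tag{1}$$
Consider a $C^1$ family of trajectories indexed by a real parameter $\alpha$. Let $v(t)$ be the derivative in $\alpha$ of the state at time $t$, so that $v(b)=U(b,a)v(a)$.

**Lemma 6.** *For all times $a$ and $b$,*
$$\|\partial_\alpha U(b,a)\|\le K\left|\int_a^b\|U(b,t)\|\,\|v(t)\|\,\|U(t,a)\|\,dt\right|.$$

*Proof.* Differentiate $\partial_tU(t,a)=J^xU(t,a)$ in $\alpha$. This is the directional form of the second-order sensitivity equation in Meyer and Arcak (2019). Variation of constants gives
$$\partial_\alpha U(b,a)=\int_a^bU(b,t)\,J^{xx}\,(I_n\otimes v(t))\,U(t,a)\,dt,$$
and it remains to take norms. ∎

If the transition matrix over a whole step is small, any expansion during the step must be undone before its end. The next lemma quantifies this. Put $s=T/(2m)$ and measure time from the midpoint of one step, so that the step is $[-s,s]$. Define
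$$V=U(s,-s),\qquad W=U(-s,0).$$

**Lemma 7.** *Let $B\ge1$. At any $\alpha$ where $\|V\|\le B$,*
$$\|\partial_\alpha V\|\le2KBe^{2s}\|v(0)\|,\qquad \|\partial_\alpha W\|\le Ke^{2s}\|v(0)\|,\tag{2}$$
$$\|\partial_\alpha V\|\le2KB^3e^{2s}\|W\|\,\|v(-s)\|,\qquad \|\partial_\alpha W\|\le Ke^{2s}\|W\|^2\|v(-s)\|.\tag{3}$$

*Proof.* Use $U(s,t)=VU(-s,t)$ for $t\le0$, and $U(t,-s)=U(t,s)V$ for $t\ge0$. With (1), this shows that one of $\|U(s,t)\|$ and $\|U(t,-s)\|$ is at most $e^{s-|t|}$, and the other is at most $Be^{s-|t|}$. We now apply Lemma 6, on $[-s,s]$ for $V$ and on $[-s,0]$ for $W$.

Since $\|v(t)\|\le e^{|t|}\|v(0)\|$, the two integrands are at most
$$Be^{2s-|t|}\|v(0)\|\qquad\text{and}\qquad e^{s+|t|}\|v(0)\|.$$
Integration gives (2).

For (3), use $v(t)=U(t,-s)v(-s)$ and the factorizations
$$U(s,t)=VWU(0,t),\qquad U(-s,t)=WU(0,t),\qquad U(t,0)=U(t,-s)W.$$
The two integrands are then at most $B^3e^{2s-|t|}\|W\|\|v(-s)\|$ and $e^{2s-|t|}\|W\|^2\|v(-s)\|$. ∎

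## 5. Lower bounds

### 5.1 Hiding a perturbation inside a time step

We build admissible systems that give the same answers as $\dot x=\lambda x$ outside a small box. For $\lambda=0$, such a system compresses the first coordinate and stretches the others. It then applies a local perturbation and undoes the stretching.

Let $\Delta=T/m\ge1$ and
$$p=\tfrac12(1+\lambda)(\Delta-1),\qquad d=\tfrac12(1-\lambda)(\Delta-1),\qquad P=e^{\lambda(\Delta-1)}\operatorname{diag}(e^{-d},e^{d},\dots,e^{d}).$$
Then $p+1+d=\Delta$, and the last $n-1$ diagonal entries of $P$ equal $e^p$.

Fix smooth functions $\psi_S$ and $\psi_R$ with compact support in $(-1,1)^n$, such that $\psi_S(u)=u_2$ and $\psi_R(u)=1$ on $[-\frac12,\frac12]^n$. Let $C_0\ge1$ bound the norms of their first and second derivatives, and put $\kappa=K/C_0$. For $\psi\in\{\psi_S,\psi_R\}$, $z\in X_0$ and $h>0$, define
$$g(\xi)=\kappa h^2\,\psi\big((\xi-Pz)/h\big)\,\mathbf e_1.\tag{4}$$
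Then $\|Dg\|\le Kh$ and $\|D^2g\|\le K$. Let $G$ be the time-one map of $\dot\xi=g(\xi)$.

The system has three phases, repeated with period $\Delta$. The index $j$ runs from $2$ to $n$.

1. On $[0,p)$, take $\dot x_1=\frac{3\lambda-1}{1+\lambda}x_1$ and $\dot x_j=x_j$.
2. On $[p,p+1)$, take $\dot x=\lambda x+e^{\lambda(t-p)}g(e^{-\lambda(t-p)}x)$.
3. On $[p+1,\Delta)$, take $\dot x_1=x_1$ and $\dot x_j=-x_j$.

Since $|3\lambda-1|\le1+\lambda$, the system is admissible whenever $Kh\le1-\lambda$. The phases produce the maps $P$, $e^\lambda G$ and $e^{\lambda(\Delta-1)}P^{-1}$. One full step is therefore
$$x\mapsto e^{\lambda\Delta}P^{-1}G(Px).\tag{5}$$
This equals $e^{\lambda\Delta}x$ outside a compact subset of the open box
$$Q_z=z+hP^{-1}(-1,1)^n.$$

### 5.2 Counting the samples

**Proposition 8.** *In the setting of Theorem 4 or Theorem 5, suppose that a sound method has excess at most $\varepsilon$ on the single system $\dot x=\lambda x$. Then the number of samples it uses on this system satisfies the lower bound of that theorem.*

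*Proof.* In each case we construct systems with disjoint boxes $Q_z$. Each has a target passing the interval hull of the target of $\dot x=\lambda x$ by at least $2\varepsilon$.

Suppose that the run on $\dot x=\lambda x$ misses one of these boxes. By (5), the run on the corresponding system receives the same answers and returns the same interval. This contradicts soundness. It is thus enough to count the boxes. We use the fact that $[0,1]$ contains at least $1/(4r)$ disjoint open intervals of half-width $r$ when $r\le\frac12$.

*Sensitivity.* Here $\lambda=0$ and $d=(\Delta-1)/2$. Take $\psi=\psi_S$ and $h=2\varepsilon e^{-2d}/(m\kappa)$. For small $\varepsilon_0$ we have $Kh\le1$ and $he^d\le\frac12$.

The point $Pz$ is an equilibrium of $g$, and $DG(Pz)=I_n+\kappa h\,\mathbf e_1\mathbf e_2^\top$. After $m$ steps,
$$S^x_{12}(T;z)=m\kappa he^{2d}=2\varepsilon,$$
whereas this entry vanishes for $\dot x=0$. The box $Q_z$ has one half-width $he^d$ and $n-1$ half-widths $he^{-d}$. Hence $X_0$ contains at least
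$$(4h)^{-n}e^{(n-2)d}=\Big(\frac{m\kappa}{8\varepsilon}\Big)^ne^{(3n-2)(\Delta-1)/2}$$
disjoint boxes of this shape.

*Reachable set.* Here $\Delta=T$. Take $\psi=\psi_R$, $h^2=2\varepsilon e^{-d}/\kappa$, and $z$ on the face $z_1=1$. For small $\varepsilon_0$ we have $Kh\le1-\lambda$, $\kappa h\le\frac12$ and $h\le\frac12$.

The trajectory of $g$ from $Pz$ stays where $\psi_R=1$ for one unit of time, so $G(Pz)=Pz+\kappa h^2\mathbf e_1$. By (5),
$$\Phi_1(T;z)=e^{\lambda T}+\kappa h^2e^{\lambda+d}\ge e^{\lambda T}+2\varepsilon.$$
For $\dot x=\lambda x$, the largest first coordinate is $e^{\lambda T}$. The boxes have half-width $he^{-p}$ along the face, so there are at least
$$\Big(\frac{e^p}{4h}\Big)^{n-1}=\Big(\frac{\kappa e^{2p+d}}{32\varepsilon}\Big)^{\frac{n-1}2}$$
disjoint ones. Finally, $2p+d=(3+\lambda)(T-1)/2$. ∎

The proof also applies if samples report sensitivities of higher order, since the maps agree near each sample.

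**Remark 9.** A uniform grid with $a$ points per dimension does worse for the sensitivity. If $a<e^d/(4h)$, some interval of half-width $he^{-d}$ avoids the second coordinates of all grid points, and a box $Q_z$ is missed. The grid therefore needs
$$a^n\ge c\,(Km/\varepsilon)^ne^{3nT/(2m)}.$$

**Remark 10.** Both theorems also hold, with other constants, for one fixed pair of interval bounds in place of the norm bounds. Let the entries of $J^x$ lie in $[-1,1]$ on the diagonal and in $[-1/T,1/T]$ elsewhere, and let those of $J^{xx}$ lie in $[-K,K]$.

Both choices of $h$ give $Kh\le1/T$ for small $\varepsilon_0$, because $\Delta e^{-d/2}$ is bounded in terms of $\lambda$. So our examples satisfy these interval bounds. Conversely, these bounds imply $\|J^x\|T\le T+n$ and $\|J^{xx}\|\le n^2K$, so the upper bounds change only by constant factors.

### 5.3 Time-invariant systems

Knowing that the system is time-invariant does not remove the exponential cost, because two states can act as a clock.

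**Proposition 11.** *Let $n\ge4$, $T\ge8$, $m=1$ and $\lambda=0$. Consider a method that samples in $X_0$ and is only required to be sound for time-invariant admissible systems. Then Proposition 8 holds with $n-2$ in place of $n$ in both lower bounds.*

*Proof.* We first make the construction smooth, on states $x'\in\mathbb R^{n-2}$. Put $d=T/2-3$, $\Lambda=\operatorname{diag}(-1,1,\dots,1)$ and $P=e^{d\Lambda}$. Take $g$ as in (4), with $\kappa$ halved. Choose three smooth functions:

- a $T$-periodic $\theta$ with values in $[0,d]$ and $|\dot\theta|<1$, equal to $0$ near $0$ and to $d$ on $[T/2-1,T/2+1]$;
- a $T$-periodic $\varphi$ with values in $[0,1]$, supported in that interval modulo $T$, with integral $1$ over a period;
- a bounded $\chi$ with $|\chi'|\le1$, $|\chi''|\le K/2$, and $\chi(u)=u$ for $|u|\le2e^T$.

Applying $\chi$ componentwise, set
$$F(t,x')=\dot\theta(t)\Lambda\chi(x')+\varphi(t)g(x').$$
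The two terms are never active together, so $F$ satisfies both bounds of Assumption 1 with a positive margin. Near $[0,1]^{n-2}$, its time-$T$ map is $x'\mapsto P^{-1}G(Px')$.

Now let $\zeta=A+x_{n-1}+ix_n$ with $A>0$, and let $\omega=2\pi/T<1$. Let $\eta$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Consider the time-invariant system
$$\dot\zeta=i\omega\zeta,\qquad \dot x'=\eta(|\zeta|/A)\,F(\arg\zeta/\omega,\,x').$$
The function $F$ and its derivatives up to order two are bounded. Hence the first and second derivatives of the second right-hand side that involve $\zeta$ are uniformly $O(1/A)$. The system is thus admissible for large $A$.

Initial states near $X_0$ have $\arg\zeta=O(1/A)$, a phase around which $F$ vanishes. At time $T$, the variable $\zeta$ has returned to its initial value and $x'$ has become $P^{-1}G(Px')$. The proof of Proposition 8 now applies to $x'$. The new value of $d$ changes only the constants. ∎

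## 6. Reachability algorithms

Throughout this section, $\varepsilon\le\min(1,K)$.

### 6.1 Sampling for the first-order sensitivity

The boxes used for the sensitivity in Section 5 are long in the direction that gets compressed. We show that, in any admissible system, a large amplification comes with such a long direction. Dense sampling is then needed only on widely spaced walls.

Recall that $s=T/(2m)$, and set $B=3\beta$ and $\delta=\varepsilon/(9m\beta^2)$. Let $\ell$ be the largest power of $\frac12$ such that
$$\ell\le\frac{\delta e^{-2s}}{8KB^4},\tag{6}$$
and put $\rho=e^s\ell\le1$. For each integer $j\ge0$ with $2^j\le e^s$, tile $X_0$ by closed cubes of side $2^j\ell$, called *cells of level $j$*. Let $Y_j$ be the set of points of $2^{-j}\ell\,\mathbb Z^n$ on the boundaries of these cells, and let $Y=\bigcup_jY_j$. In particular, $Y_0$ is the full grid of step $\ell$.

Write $V_k(x)=U(t_k,t_{k-1};x)$.

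**Algorithm 1.** Enclosure of $S^x(T;X_0)$.

- **Step 1:** Sample every $y\in Y$.
- **Step 2:** Check that $\|U(t_k,t_i;y)\|\le\beta$ for all $y\in Y$ and $0\le i<k\le m$.
- **Step 3:** Check that $\|V_k(y)-V_k(y')\|\le\delta$ for all $k$ and all $y,y'\in Y$ with $\|y-y'\|\le2\rho$.
- **Step 4:** If both checks succeed, return the interval hull of $S^x(T;Y)$ dilated by $\varepsilon$. Otherwise return $[-e^T,e^T]$ for every entry.

Both checks use only the sampled sensitivities. Soundness rests on the following lemma, valid for every admissible system.

**Lemma 12.** *Suppose that $\|S^x(t_{k-1};\cdot)\|\le B$ on $X_0$. If $x\in X_0$ and $\|V_k(x)\|\le\beta+1$, then some $y\in Y$ satisfies*
$$\|x-y\|\le\rho,\qquad\|V_k(x)-V_k(y)\|\le2\delta.$$

*Proof.* Use the notation of Lemma 7 for step $k$, and view $V=V_k$ and $W$ as functions of the initial state. Put $r=\|W(x)\|$, which is at most $e^s$ by (1). If $r\ge1$, define $j$ by $2^j\le r<2^{j+1}$. If $r<1$, put $j=0$. Fix a cell of level $j$ containing $x$. We first move to a wall of this cell and then to a sample.

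*Reaching a wall.* If $r<1$, set $x'=x$ and skip this part. Otherwise choose $u$ with $\|u\|=1$ and $\|W(x)u\|=r$. Let $z$ be the state reached from $x$ at the midpoint of step $k$. Consider the trajectories passing at that time through
$$z+\alpha u,\qquad0\le\alpha\le\bar\alpha:=\frac{\delta e^{-2s}}{2KB}.$$
As long as $\|V\|\le B$, (2) gives
$$\|V-V(x)\|\le\delta,\qquad\|W-W(x)\|\le\tfrac12.\tag{7}$$
Since $\beta+1+\delta<B$, continuity extends (7) to all $\alpha\le\bar\alpha$.

Let $\xi(\alpha)$ be the state of these trajectories at time $t_{k-1}$. Its derivative is $Wu$, so (7) and (6) give
$$\|\xi(\bar\alpha)-\xi(0)\|\ge(r-\tfrac12)\bar\alpha\ge2^{j-1}\bar\alpha>B\,2^j\ell.$$
The map $\Phi(t_{k-1};\cdot)$ is $B$-Lipschitz on the cell, whose diameter is $2^j\ell$. The continuous path of initial states must therefore leave the cell. Let $x'$ be a point where it meets the boundary.

In both cases,
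$$\|V(x')-V(x)\|\le\delta,\qquad\|W(x')\|\le3\cdot2^j.$$

*Reaching a sample.* Round each coordinate of $x'$ to a nearest multiple of $2^{-j}\ell$. This gives a point $y\in Y_j$ in the same cell, so $\|x-y\|\le2^j\ell\le\rho$.

Parametrize the segment from $x'$ to $y$ by $\alpha\in[0,1]$. The corresponding trajectories satisfy $\|v(-s)\|\le B2^{-j}\ell$. As long as $\|V\|\le B$ and $\|W\|\le4\cdot2^j$, (3) and (6) give
$$\|\partial_\alpha V\|\le8KB^4e^{2s}\ell\le\delta,\qquad\|\partial_\alpha W\|\le16KBe^{2s}\ell\,2^j<2^j.$$
Since $\beta+1+2\delta<B$, neither threshold is reached for $\alpha\le1$. Thus $\|V(y)-V(x')\|\le\delta$. ∎

**Proposition 13.** *Algorithm 1 is sound, and it has excess at most $\varepsilon$ on $\mathcal F(0,\beta)$. Its number of samples satisfies the upper bound of Theorem 4.*

*Proof.* *Soundness.* If a check fails, (1) justifies the output. Suppose that both checks succeed. For $x\in X_0$, let $\hat x$ be a nearest point of $Y_0$. We prove by induction on $k$ that, for all $x\in X_0$,
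$$\|V_k(x)-V_k(\hat x)\|\le3\delta,\qquad\|S^x(t_k;x)-S^x(t_k;\hat x)\|\le\varepsilon.\tag{8}$$
The earlier cases and Step 2 give $\|S^x(t_i;\cdot)\|\le\beta+1\le B$ on $X_0$ for $i<k$. For $i=0$ this is trivial. Hence Lemma 12 applies to step $k$.

The set $\{x\in X_0:\|V_k(x)\|\le\beta+1\}$ is closed and contains $Y$. At each of its points, Lemma 12 and Step 2 give $\|V_k(x)\|\le\beta+2\delta<\beta+1$. The set is therefore also open in $X_0$, so it equals $X_0$.

Every $x\in X_0$ thus has a sample $y$ as in Lemma 12. Since $\|y-\hat x\|\le2\rho$, Step 3 gives the first inequality of (8). The second follows from the telescoping identity
$$S^x(t_k;x)-S^x(t_k;\hat x)=\sum_{i=1}^kU(t_k,t_i;\hat x)\big(V_i(x)-V_i(\hat x)\big)S^x(t_{i-1};x),$$
whose right-hand side has norm at most $3m\beta\delta B=\varepsilon$. The case $k=m$ of (8) proves soundness.

*Excess.* A system in $\mathcal F(0,\beta)$ passes Step 2 by definition. For Step 3, Lemma 6 along the segment from $y$ to $y'$, followed by (6), gives
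$$\|V_k(y)-V_k(y')\|\le2sK\beta^3\cdot2\rho\le se^{-s}\delta\le\delta.$$
Both checks succeed, and since $Y\subseteq X_0$, the excess is at most $\varepsilon$.

*Size.* Counting the walls and the points on each wall,
$$|Y_j|\le n\,(2^{-j}/\ell+1)(2^j/\ell+1)^{n-1}\le n\,(2/\ell)^n\,2^{(n-2)j}.$$
For $n\ge3$, the sum over $j$ is at most $2n(2/\ell)^ne^{(n-2)s}$. For $n=2$, the bound is the same at each level, and there are at most $2T/m$ levels. Finally, $1/\ell\le C\beta^6Kme^{2s}/\varepsilon$ and $(3n-2)s=(3n/2-1)T/m$. ∎

### 6.2 Reachability analysis of the initial system

For the reachable set, the optimal one-step order is attained from the final states alone. Let $w=1/a$ for a positive integer $a$. Divide each face of $X_0$ into $(n-1)$-dimensional cubes of side $w$, and sample their vertices. Let $\sigma$ be the largest distance between the final states of two vertices of the same cube.

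**Proposition 14.** *For every admissible system, $\Phi(T;X_0)$ lies in the interval hull of the sampled final states dilated by*
$$M=\tfrac23K\sqrt{w^3\sigma e^{3T}}.$$
*This gives the upper bound of Theorem 5.*

*Proof.* Since $\Phi(T;\cdot)$ is an open map, each of its coordinates takes its extreme values over $X_0$ on the boundary. Write a boundary point as a convex combination $x=\sum_i\mu_iy^i$ of the vertices of one cube, and put $\bar y(t)=\sum_i\mu_i\Phi(t;y^i)$.

Apply (1) forwards from time $0$ and backwards from time $T$. It shows that the points $\Phi(t;y^i)$ have diameter at most
$$r(t)=\min(we^t,\ \sigma e^{T-t}).$$
Expand $f(t,\cdot)$ at $\bar y(t)$. The linear terms cancel in the convex combination, so
$$\|\dot{\bar y}(t)-f(t,\bar y(t))\|\le\tfrac K2r(t)^2.$$
Let $t^*\in\mathbb R$ be the time at which the two terms of $r$ agree, so that $e^{2t^*}=\sigma e^T/w$. Since $\bar y(0)=x$, Gronwall's inequality gives
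$$\|\Phi(T;x)-\bar y(T)\|\le\frac K2\int_{-\infty}^{\infty}e^{T-t}r(t)^2dt=\frac K2\Big(1+\frac13\Big)w^2e^{T+t^*}=M.$$
The point $\bar y(T)$ lies in the hull of the sampled final states, which proves the inclusion.

On $\mathcal F(\lambda,\beta)$ we have $\sigma\le\beta e^{\lambda T}w$, and hence $M\le\sqrt\beta Kw^2e^{(3+\lambda)T/2}$. The excess is thus at most $\varepsilon$ for
$$a=\Big\lceil\big(\sqrt\beta Ke^{(3+\lambda)T/2}/\varepsilon\big)^{1/2}\Big\rceil.$$
There are at most $2n(a+1)^{n-1}$ samples. ∎

**Remark 15.** For $\lambda=0$, intermediate observations also remove the exponential cost of Theorem 5. Run Algorithm 1 with $m=\lfloor T\rfloor$, which takes at most $C\beta^{6n}(KT/\varepsilon)^n$ samples. When its checks succeed, (8) certifies that $\Phi(T;\cdot)$ is $(\beta+1)$-Lipschitz on $X_0$. A further grid of step at most $\varepsilon/(\beta+1)$ then encloses the reachable set with excess at most $\varepsilon$.

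### 6.3 Comparison to Meyer and Arcak (2019)

The algorithm of Meyer and Arcak (2019) is a one-step method in the sense of Definition 2. Run it on $\dot x=0$ with the interval bounds of Remark 10.

The bounds on $J^x$ contain $I_n$. Its enclosure of the sensitivity tube therefore contains $e^TI_n$, and its integrated exponential $E(T)$ contains $(e^T-1)I_n$. Each of its upper bounds on the second-order sensitivity is then at least $K(e^T-1)e^{2T}$.

Its dilation is at least this number times the dispersion of the samples, that is, the largest distance from a point of $X_0$ to the nearest sample. By a volume comparison, $N$ samples have dispersion at least $N^{-1/n}/2$. Excess $\varepsilon$ on the sensitivity thus requires $N\ge c(Ke^{3T}/\varepsilon)^n$.

| Method | Order of the number of samples |
|---|---|
| Meyer and Arcak (2019), any sampling set | at least $e^{3nT}$ |
| Any sound one-step method on a uniform grid | at least $e^{3nT/2}$ |
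| Best sound one-step method | $e^{(3n/2-1)T}$ |
| Best sound $m$-step method, $m\le T$ | $m^ne^{(3n/2-1)T/m}$ |
| Best sound $\lfloor T\rfloor$-step method | $T^n$ |

*Table 1. Cost of enclosing the sensitivity of $\dot x=0$ under the interval bounds of Remark 10, for fixed $n\ge3$, $K$ and small $\varepsilon$.*

Better estimates and better sampling can thus lower the exponent from $3n$ to $3n/2-1$, and no further. A larger gain needs more information, such as the intermediate values that a numerical integrator already computes.

The lower bounds require Jacobian bounds that permit both expansion and contraction. They do not apply to the nilpotent bounds of the unicycle example in Meyer and Arcak (2019), nor to methods that use a formula for $f$.

## 7. Conclusion

When only simulations and global norm bounds on the Jacobians are available, a single time step makes guaranteed interval analysis exponentially expensive in the horizon, even for a system at rest. For systems with bounded transition matrices and $n\ge3$, we determined up to constant factors how the cost of sensitivity bounds depends on the number of steps. We also determined the one-step cost of the reachable set for every growth rate $\lambda\in[0,1)$.

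We have not determined the optimal cost for the sensitivity when $\lambda>0$, or for the reachable set when $m>1$. The exact exponents for time-invariant systems also remain open, as does the factor $T/m$ in dimension two.
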